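# Greedy Learning of Markov Networks up to the Freezing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every class of graphs closed under edge deletion, we determine the interaction strength up to which the structure of a pairwise Markov network on $p$ nodes can be learned from $O(\log p)$ samples. We assume no degree bound, no girth bound and no correlation decay, and we allow any finite alphabet. The threshold is the coupling at which two spins of the Ising ferromagnet on the class can freeze together. Above it, no estimator succeeds. Below it, greedy conditional entropy selection with pruning recovers the graph exactly, using $O(p^2\log p)$ operations and $O(\log^2p)$ simulated draws from a ferromagnet. The main tool is a comparison inequality: no pairwise model transmits more influence than the ferromagnet with the same edge strengths. We compute the threshold for outerplanar graphs, graphs of logarithmic girth and power-law random graphs.

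## 1 Introduction

A Markov random field describes a joint distribution by a graph, and structure learning asks for that graph given independent samples. When the number of variables $p$ is large, one wants the number of samples to grow only like $\log p$. Two classical settings allow this at every interaction strength: trees of any degree (Chow and Liu, 1968), and graphs of bounded degree (Bresler et al., 2008).

Netrapalli et al. (2012) extended the Chow–Liu idea to graphs with cycles by choosing neighbors greedily, according to the drop in conditional entropy. Their guarantee needs bounded degree, large girth and correlation decay. They suggested that a pruning step might permit much larger degrees and smaller girths. Later work removed the girth and decay conditions, but with sample bounds exponential in the degree, which do not even cover trees.

This paper identifies the real obstruction and shows that greedy selection with pruning works whenever it is absent. Given a class of graphs, let $\beta_f$ be the coupling beyond which two spins of the Ising ferromagnet on the class can have correlation arbitrarily close to one. We prove that $\beta_f$ is the threshold for learning all non-degenerate pairwise models on the class from logarithmically many samples (Theorem 1). The exponent of the running time does not depend on the class.

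The proof rests on two facts. First, the ferromagnet dominates every pairwise model, whatever its alphabet and potentials (Theorem 2). Second, if no pair of spins freezes, then half the nodes of any set are only weakly tied to the rest of that set (Lemma 5). The graph can therefore be learned in $O(\log p)$ rounds.

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 proves the main results, and Section 5 computes thresholds. Section 6 discusses what remains open. The Appendix contains the deferred proofs.

### 1.1 Related Work

One line of work assumes bounded degree, or bounded total interaction at each node. Jalali et al. (2011) and Ray et al. (2015) analyzed greedy methods with deletions. Bresler (2015) proved that greedy selection with pruning learns all bounded-degree Ising models in time $\tilde O(p^2)$, and Hamilton et al. (2017) extended this to general alphabets. Regression methods need far fewer samples (Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019), but still exponentially many in the total interaction at a node. Our Lemmas 8 and 9 adapt an idea of Bresler and of Hamilton et al.: a node must be correlated with one of its undiscovered neighbors.

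A second line allows growing degrees. Anandkumar et al. (2012) and Wu et al. (2013) assume small approximate separators and search for them exhaustively. Their conditions are sufficient but not necessary. Santhanam and Wainwright (2012) and Shanmugam et al. (2014) obtained lower bounds for particular classes from highly correlated pairs, and our converse uses the same mechanism. Bento and Montanari (2009) asked which models are difficult to learn, and related the failure of simple algorithms to phase transitions.

The closest result to Theorem 2 is the inequality of Ding, Song and Sun (2023), which treats binary ferromagnets in arbitrary fields. We use their scheme of induction. The extension to all signs and alphabets comes from Lemma 3 and is, to our knowledge, new. Earlier comparisons for general models use trees (Ihler et al., 2005; Mooij and Kappen, 2007) or independent percolation (van den Berg and Maes, 1994), and do not reach the ferromagnetic threshold in general.

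## 2 Preliminaries

Let $G=(V,E)$ have $p$ nodes and let $\mathcal X$ be a finite alphabet. A *pairwise model* on $G$ is a distribution
$$P(x)\propto\prod_{v\in V}g_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)$$
with positive potentials. We put $\psi_{uv}=1$ on non-edges. We observe $n$ independent samples, with empirical distribution $\widehat P$, and must find $E$.

For a positive function $f$ on $\mathcal X$, write $[f]=f/\sum_af(a)$. Define
$$d(f,f')=\frac14\max_{a,a'}\log\frac{f(a)f'(a')}{f(a')f'(a)},\qquad s(\psi)=\max_{b,b'}d\big(\psi(\cdot,b),\psi(\cdot,b')\big).$$
Thus $d$ is a quarter of Hilbert's projective distance. It satisfies $d(fg,f'g')\le d(f,f')+d(g,g')$. Two probability vectors at distance $t$ agree entrywise within a factor $e^{4t}$. The *strength* $s(\psi)$ is symmetric in the two arguments of $\psi$ and vanishes exactly when $\psi$ factorizes. The Ising potential $e^{\theta x_ux_v}$ has strength $|\theta|$.

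The *ferromagnet* with couplings $\theta_{uv}\ge0$ and fields $h_v\ge0$ is the law
$$\mu(\sigma)\propto\exp\Big(\sum_{uv\in E}\theta_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big)$$
on $\{\pm1\}^V$. Its expectation is written $\langle\cdot\rangle$. By Griffiths' inequalities, means and correlations increase with the couplings and fields. Unless stated otherwise, the fields vanish and all couplings equal one number $\theta$. Put $J_{ij}(G,\theta)=\operatorname{artanh}\langle\sigma_i\sigma_j\rangle$.

**Definition 1 (Freezing threshold).** A *class* is a family $\mathcal G$ of finite graphs closed under relabeling and edge deletion. Let
$$L_\theta(\mathcal G)=\sup_{G\in\mathcal G}\max_{i\ne j}J_{ij}(G,\theta),\qquad \beta_f(\mathcal G)=\sup\{\theta\ge0:L_\theta(\mathcal G)<\infty\}.$$

**Definition 2 (Indirect field).** Let $v\in T\subseteq V$ and $W\subseteq V\setminus T$. Delete from $G$ the nodes of $W$ and all edges with both ends in $T$. For the ferromagnet with coupling $\theta$ on what remains, let
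$$M_v^\theta(T,W)=\operatorname{artanh}\,\langle\sigma_v\mid\sigma_{T\setminus v}\equiv+1\rangle .$$

This quantity decreases as $W$ grows. We write $N_T(v)$ for the set of neighbors of $v$ in $T$.

## 3 The GreedyPeeling Structure Learning Algorithm

Suppose all edge strengths lie in $[\alpha,\beta]$. The algorithm has constant parameters $\beta_1>\beta$ and $K,\eta,\tau_1,\tau_2,\epsilon>0$, chosen in Section 4. Say that $W$ *$\epsilon$-isolates $v$ in $T$* if $M_v^\beta(T,W)\le\epsilon$.

The routine $\mathrm{Greedy}(Q,i,T,\tau)$ is that of Netrapalli et al., with candidates restricted to $T$. It starts from $S=\emptyset$ and repeatedly adds the node of $T\setminus i$ that most reduces $H(X_i\mid X_S)$ under $Q$. It stops when the best reduction is at most $\tau$.

Let $Q_{i,W}$ be obtained from $P$ by conditioning every variable of $W$ on a fixed reference symbol, and then reweighting by a function of $x_i$ so that $X_i$ is uniform. Define $\widehat Q_{i,W}$ from $\widehat P$ in the same way.

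> **Algorithm 1: GreedyPeeling**
>
> Set $T\leftarrow V$ and $\widehat E\leftarrow\emptyset$. While $|T|\ge2$, perform one round:
>
> 1. For each $i\in T$:
>    - **(a) Isolate.** Using the edges found in earlier rounds, estimate $M_i^{\beta_1}(T,\emptyset)$. Skip $i$ if the estimate exceeds $5K/2$. Otherwise find a bounded set $W$ that $\epsilon$-isolates $i$ in $T$ (Lemma 6).
>    - **(b) Screen.** Let $S\leftarrow\mathrm{Greedy}(\widehat P,i,T,\tau_1)$. Skip $i$ if $\widehat P(x_i\mid x_S)<\eta/2$ for some $x_i,x_S$.
>    - **(c) Grow.** Let $S\leftarrow\mathrm{Greedy}(\widehat Q_{i,W},i,T,\tau_2)$.
>    - **(d) Prune.** For each $j\in T\setminus i$, average the strength of the table $\widehat Q_{i,W}(x_i,x_j\mid x_{S\setminus j})$ over $x_{S\setminus j}\sim\widehat Q_{i,W}$. Add $ij$ to $\widehat E$ if the average exceeds $\alpha/2$.
> 2. Remove from $T$ every node that was not skipped.

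At the start of each round, all edges not inside $T$ are known. Step (b) postpones nodes that still have many unknown neighbors. Step (d) also tests nodes outside $S$, because the greedy routine may select proxies for a neighbor in place of the neighbor itself.

## 4 A Sharp Condition for General Pairwise Models

### 4.1 Non-Degeneracy and Freezing

Netrapalli et al. observed that their algorithm selects a false neighbor when two nodes are joined by $D$ paths of length two. In that graph $J_{ij}=D\operatorname{artanh}(\tanh^2\theta)$. For large $D$ the two spins almost never differ, so no method can tell which of them a further edge is attached to. A star has equally large degree but no such pair. Our second assumption excludes only this phenomenon.

**Assumption 1 (Non-degeneracy).** Every edge satisfies $0<\alpha\le s(\psi_{uv})\le\beta$. Every single-node probability satisfies $P(x_v)\ge\rho$, where $0<\rho\le1/2$.

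In particular $|\mathcal X|\le1/\rho$. The node potentials are otherwise unrestricted.

**Assumption 2 (No freezing).** For some $\beta'>\beta$ and $L<\infty$, we have $J_{ij}(G,\beta')\le L$ for all $i\ne j$.

Throughout this section, constants depend only on $\alpha,\beta,\beta',\rho,L$.

**Theorem 1.**

*(i) Under Assumptions 1 and 2, GreedyPeeling recovers $G$ with probability at least $1-\delta$ from $n=\xi\log(p/\delta)$ samples, where $\xi$ is a constant. It uses $O(p^2\log(p/\delta))$ operations and $O(\log p\,\log(p/\delta))$ calls to a sampler for zero-field ferromagnets on at most $p$ nodes. A small constant total variation error in the sampler is allowed. In particular, this holds uniformly on any class $\mathcal G$ with $\beta<\beta_f(\mathcal G)$.*

*(ii) Suppose $L_\beta(\mathcal G)=\infty$, as is the case when $\beta>\beta_f(\mathcal G)$. Then there is no $\xi$ such that $\xi\log(p/\delta)$ samples suffice for all $p$, all $\delta$, and all models on $\mathcal G$ satisfying Assumption 1.*

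Polynomial-time samplers exist at every temperature (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). The total time is thus polynomial with an absolute exponent. With a nearly quadratic sampler, such as the one announced by Feng et al. (2026), it is $\tilde O(p^2)$.

### 4.2 Comparison with the Ferromagnet

**Theorem 2.** *Let $P,P'$ be pairwise models on any graph, with the same edge potentials and with node potentials $g_v,g'_v$. Suppose $s(\psi_{uv})\le\theta_{uv}$ and $d(g_v,g'_v)\le h_v$ throughout. Let $\langle\cdot\rangle_h$ refer to the ferromagnet with these couplings and fields. Then $X\sim P$ and $X'\sim P'$ can be coupled so that*
$$\Pr(X_v\ne X'_v)\le\langle\sigma_v\rangle_h\quad\text{for all }v. \tag{1}$$
*Moreover, the marginals satisfy $d(P_v,P'_v)\le\operatorname{artanh}\langle\sigma_v\rangle_h$.*

Equality holds for Ising models with couplings $\theta_{uv}$ and fields $h$ and $-h$. The proof removes the discrepancy at one node at a time, using the following lemma.

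**Lemma 3.** *Let $m,m',g,g'$ be positive functions with $d(m,m')\le t$ and $d(g,g')\le h$, where $h>0$. Put $b=(1+e^{2t})/(1+e^{2t+2h})$. Then there is a positive function $\tilde g$ such that, entrywise,*
$$[mg]\ge b\,[m\tilde g]\qquad\text{and}\qquad[m'g']\ge b\,[m'\tilde g].$$

*Proof.* Put $\lambda=e^{2h}$ and $r=e^{2t}$. Rescale $g'$ so that $\max(g/g')\cdot\min(g/g')=1$. Then $1/\lambda\le g/g'\le\lambda$. Hence
$$g=\lambda g_1+g_2,\qquad g'=g_1+\lambda g_2$$
for nonnegative functions $g_1,g_2$, neither identically zero. Let
$$A=\frac{\sum mg_1}{\sum mg_2},\qquad B=\frac{\sum m'g_2}{\sum m'g_1}.$$
Then $AB\le\max(m/m')\max(m'/m)\le r^2$.

Take $\tilde g=zg_1+g_2$ with $z\in[1/\lambda,\lambda]$. Since $g\ge\tilde g$ and $g'\ge\tilde g/z$,
$$[mg]\ge\frac{1+zA}{1+\lambda A}[m\tilde g],\qquad[m'g']\ge\frac{1+B/z}{1+\lambda B}[m'\tilde g].$$
Both coefficients are at least $b$ provided that
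$$z\ge z_1:=b\lambda-\frac{1-b}{A},\qquad \frac1z\ge z_2:=b\lambda-\frac{1-b}{B}.$$
We have $z_1,z_2\le\lambda$. By the AM–GM inequality and the definition of $b$,
$$z_1+z_2\le2\Big(b\lambda-\frac{1-b}{r}\Big)=2.$$
Choose $z=\max(z_1,1/\lambda)$. If $z=z_1$, then $1/z\ge2-z_1\ge z_2$. Otherwise $1/z=\lambda\ge z_2$. ∎

*Proof of Theorem 2.* For a fixed graph, couplings and fields, the first assertion implies the second. Indeed, let two symbols attain $t=d(P_v,P'_v)$. Multiply $g_v$ and $g'_v$ by a common function that concentrates on these symbols, so that their odds in the two models are $e^{2t}$ and $e^{-2t}$. The hypotheses are unchanged. The total variation distance at $v$ tends to $\tanh t$, so (1) gives $\tanh t\le\langle\sigma_v\rangle_h$.

We prove (1) by induction on the number of nodes, and then on the number of nonzero fields. If $h=0$, then $P=P'$. Otherwise choose $v$ with $h_v>0$, and let $h^0$ be $h$ with this entry set to zero.

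Let $m,m'$ be the marginals at $v$ when $g_v$ and $g'_v$ are both replaced by $1$. By induction, $d(m,m')\le t:=\operatorname{artanh}\langle\sigma_v\rangle_{h^0}$. Also $P_v=[mg_v]$ and $P'_v=[m'g'_v]$. Apply Lemma 3, and let $\tilde P,\tilde P'$ be the two models with the common potential $\tilde g$ at $v$. Conditional laws given $X_v$ do not depend on the potential at $v$. So there are probability vectors $\pi,\pi'$ with
$$P=b\tilde P+(1-b)\sum_a\pi(a)P(\cdot\mid X_v=a),$$
$$P'=b\tilde P'+(1-b)\sum_{a'}\pi'(a')P'(\cdot\mid X_v=a').$$

With probability $b$, use the inductive coupling of $\tilde P$ and $\tilde P'$, whose fields are $h^0$. Otherwise draw $a\sim\pi$ and $a'\sim\pi'$. The two conditioned models live on $G-v$, and their potentials at $u$ are at distance at most $h_u+\theta_{uv}$, where $\theta_{uv}=0$ on non-edges. Couple them by induction. For every $u$, including $u=v$, this gives
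$$\Pr(X_u\ne X'_u)\le b\langle\sigma_u\rangle_{h^0}+(1-b)\langle\sigma_u\mid\sigma_v=+1\rangle_h .$$
Finally,
$$\mu_h(\sigma_v=-1)=\frac1{1+e^{2t+2h_v}}=b\,\mu_{h^0}(\sigma_v=-1).$$
Hence $\mu_h=b\mu_{h^0}+(1-b)\mu_h(\cdot\mid\sigma_v=+1)$, and the bound equals $\langle\sigma_u\rangle_h$. ∎

**Corollary 4.** *Let $P$ be a pairwise model on $G$ with strengths at most $\beta$.*

*(i) Let $v\in T$ and $W\subseteq V\setminus T$, and fix $x_W$. For each value $x$ of $X_{T\setminus v}$,*
$$P(X_v=a\mid x,x_W)\propto\chi_x(a)\prod_{u\in N_T(v)}\psi_{vu}(a,x_u),$$
*where $d(\chi_x,\chi_{x'})\le M_v^\beta(T,W)$ for all $x,x'$.*

*(ii) Under Assumption 2, changing the value of one conditioning variable moves the conditional law of any other single variable by at most $L$ in the distance $d$. Consequently, adding, removing or changing one conditioning variable changes its probabilities by a factor of at most $e^{4L}$.*

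*Proof.* Let $\chi_x$ be the conditional law of $X_v$ after the edges inside $T$ are removed. Absorb the conditioning into the node potentials. Changing $x$ moves the potential at $u\notin T\cup W$ by at most $\beta$ times the number of neighbors of $u$ in $T\setminus v$. Theorem 2 gives (i). For (ii), take $T=\{u,v\}$. The resulting bound is $J_{uv}(G-W,\beta)\le L$. ∎

**Remark.** The same argument shows that changing $x_B$ moves the conditional law of $X_A$ by at most $\sum_{v\in A}\langle\sigma_v\mid\sigma_B\equiv+1\rangle$ in total variation. So the correlation decay assumption of Netrapalli et al. holds for all pairwise models once it holds for the ferromagnet.

### 4.3 Guarantees for the Recovery of a General Pairwise Model

Assume Assumptions 1 and 2, and put $\beta_1=(\beta+\beta')/2$. Define the *load* of $v\in T$ by
$$\Lambda_v(T)=\beta_1|N_T(v)|+M_v^{\beta_1}(T,\emptyset).$$
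By Corollary 4(i), all conditional laws of $X_v$ given $X_{T\setminus v}$ lie within distance $\Lambda_v(T)$ of each other. Their average is the marginal of $X_v$, so
$$P(x_v\mid x_{T\setminus v})\ge\rho\,e^{-4\Lambda_v(T)}. \tag{2}$$

The next three lemmas are proved in the Appendix. The first shows that the average load is bounded, however large $T$ is.

**Lemma 5.** *There is a constant $K>0$ such that $\sum_{v\in T}\Lambda_v(T)\le K|T|$ for every $T\subseteq V$.*

Taking $T=V$ gives $|E|=O(p)$. The second lemma shows that a bounded indirect field can be almost entirely blocked by a bounded set.

**Lemma 6.** *For all $B,\epsilon>0$ there is $k=k(B,\epsilon,\beta,\beta_1)$ with the following property. If $M_v^{\beta_1}(T,\emptyset)\le B$, then some $W\subseteq V\setminus T$ with $|W|\le k$ $\epsilon$-isolates $v$ in $T$.*

*Given the edges not inside $T$, step (a) can be performed for all $i\in T$ with $O(|T|\,p\log(p/\delta))$ operations and $O(\log(p/\delta))$ sampler calls. With probability at least $1-\delta/(2p)$, it keeps every $i$ with $M_i^{\beta_1}(T,\emptyset)\le2K$, skips every $i$ with $M_i^{\beta_1}(T,\emptyset)>3K$, and returns valid sets $W$.*

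The third shows that many separate tilts cannot cancel.

**Lemma 7.** *There is a constant $c>0$ with the following property. Let $U,N$ be disjoint, with $|N|\ge|U|$. Let $\nu=P(\cdot\mid x_U)$ and $\nu'\propto\nu\prod_{j\in N}f_j(x_j)$, with positive $f_j$. If $d(f_j,1)\ge\alpha$ for at least $\rho^2|N|$ nodes $j$, then $\mathrm{KL}(\nu\|\nu')\ge c|N|$.*

Call the data *accurate* if the statistics used by the algorithm meet the following tolerances:

- entropy reductions in a greedy run with threshold $\tau$ are within $\tau/2$ of their true values;
- the probabilities in step (b) are within a factor $2$;
- the averages in step (d) are within $\alpha/8$.

On accurate data, a greedy run ends with $|S|\le2\tau^{-1}\log(1/\rho)$ and $I(X_i;X_j\mid X_S)\le2\tau$ for all $j\in T\setminus i$. By Pinsker's inequality, the true distribution $Q$ behind that run satisfies
$$\mathbb E_{x_S}\,\mathrm{TV}\big(Q_{ij\mid x_S},\;Q_{i\mid x_S}\otimes Q_{j\mid x_S}\big)\le\sqrt\tau. \tag{3}$$

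**Lemma 8.** *Let $\eta=\rho e^{-8K}$ and $\tau_1=(c\eta/(32\beta))^2$. On accurate data, every $i$ with $\Lambda_i(T)\le2K$ passes step (b). There is a constant $D$ such that every $i$ with $M_i^{\beta_1}(T,\emptyset)\le3K$ that passes step (b) has $|N_T(i)|\le D$.*

*Proof.* The first claim follows from (2). For the second, let $N=N_T(i)\setminus S$. If $|N|\le|S|$ we are done, since $|S|$ is bounded. So assume $|N|\ge|S|+1$.

There are at most $\rho^{-2}$ pairs of symbols. Hence, for some pair $a,a'$, the functions $f_j=\psi_{ij}(a',\cdot)/\psi_{ij}(a,\cdot)$ satisfy $d(f_j,1)\ge\alpha$ for at least $\rho^2|N|$ nodes of $N$. Fix $x_S$, and put
$$\nu=P(\cdot\mid x_S,X_i=a),\qquad \nu'\propto\nu\prod_{j\in N} f_j,\qquad\nu''=P(\cdot\mid x_S,X_i=a').$$
Restrict all three laws to the coordinates in $T\setminus(S\cup i)$. This does not change $\mathrm{KL}(\nu\|\nu')$.

By Corollary 4(i), $\log(\nu''/\nu)$ equals $\sum_j\log f_j$ plus a function of oscillation at most $12K$. Each $\log f_j$ has oscillation at most $4\beta$. Lemma 7, with $U=S\cup i$, now gives
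$$c|N|\le \mathrm{KL}(\nu\|\nu'')+\mathrm{KL}(\nu''\|\nu)+12K\le4\beta\sum_{j\in N}\mathrm{TV}(\nu_j,\nu''_j)+24K.$$
Since $i$ passed step (b), both $a$ and $a'$ have probability at least $\eta/4$ given $x_S$. By (3) and the triangle inequality, $\mathrm{TV}(\nu_j,\nu''_j)$ has mean at most $4\sqrt{\tau_1}/\eta$ over $x_S$. Averaging gives $c|N|\le c|N|/2+24K$, so $|N|\le48K/c$. ∎

**Lemma 9.** *There are constants $\epsilon,\tau_2>0$ with the following property. Suppose $|N_T(i)|\le D$ and $W$ $\epsilon$-isolates $i$ in $T$. On accurate data, steps (c) and (d) find exactly $N_T(i)$.*

*Proof.* Write $N=N_T(i)$, and let $Q$ be the marginal of $Q_{i,W}$ on $T$. Corollary 4 applies, since $Q_{i,W}$ is a pairwise model on $G-W$. Below, $o(1)$ tends to zero with $\epsilon$ and $\tau_2$, at a rate depending only on $\beta,\rho,L,D$. In particular the rate does not depend on $|W|$ or $|S|$.

Let $X,X'\sim Q$ agree on $S$ and be independent given $X_S$. For $u\in N$, put
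$$\Delta_u=d\big(\psi_{iu}(\cdot,X_u),\psi_{iu}(\cdot,X'_u)\big).$$

*Step 1: $\mathbb E\Delta_u=o(1)$.* Let $\tilde X,\tilde X'$ be obtained from $X,X'$ by exchanging their $i$th coordinates. Define
$$R=\log\frac{Q(X)Q(X')}{Q(\tilde X)Q(\tilde X')},\qquad R_u=\log\frac{\psi_{iu}(X_i,X_u)\psi_{iu}(X'_i,X'_u)}{\psi_{iu}(X'_i,X_u)\psi_{iu}(X_i,X'_u)}.$$
Then $\mathbb Ee^{-R}=1$ and $|R_u|\le4\beta$. Corollary 4(i) gives $|R-\sum_{u\in N}R_u|\le4\epsilon$.

The exchange negates $R_u$, so its mean would vanish if $X_i$ and $X_u$ were independent given $X_S$. By (3), $|\mathbb ER_u|\le16\beta\sqrt{\tau_2}$. Hence
$$\mathbb E[R+e^{-R}-1]=\mathbb ER=o(1).$$
On the bounded range of $R$, the integrand is at least a constant times $R^2$. Therefore $\mathbb E(\sum_uR_u)^2=o(1)$.

Fix $u\in N\setminus S$. Exchanging $X_u$ and $X'_u$ negates $R_u$ and fixes the other summands. By Corollary 4(ii), it changes the probability of $(X_{N\cup i},X'_{N\cup i})$ given $X_S$ by a factor of at most $e^{4LD}$. So the sum with $R_u$ negated also has second moment $o(1)$. Subtracting the two sums gives $\mathbb ER_u^2=o(1)$.

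Since $X_i$ is uniform, Corollary 4(i) shows that each of its values has probability at least $\rho e^{-4(\beta D+\epsilon)}$ given $X_{T\setminus i}$. The maximum of $R_u$ over the values of $(X_i,X'_i)$ is $4\Delta_u$. Hence $\mathbb E\Delta_u=o(1)$. For $u\in S$ we have $\Delta_u=0$.

*Step 2: the test.* Fix $j\in T\setminus i$ and $x_S$, and put $S'=S\setminus j$. For symbols $a,a',b$,
$$\frac{Q(X_i=a,X_j=b\mid x_{S'})}{Q(X_i=a',X_j=b\mid x_{S'})}=\mathbb E_b\,\frac{Q(X_i=a\mid X_{T\setminus i})}{Q(X_i=a'\mid X_{T\setminus i})},$$
where $\mathbb E_b$ conditions on $X_i=a'$, $X_j=b$ and $x_{S'}$. Let
$$\Phi=\prod_{u\in N\setminus j}\frac{\psi_{iu}(a,X_u)}{\psi_{iu}(a',X_u)}.$$
By Corollary 4(i), each log cross-ratio of the conditional table differs from that of $\psi_{ij}$ by at most $4\epsilon+|\log(\mathbb E_b\Phi/\mathbb E_{b'}\Phi)|$.

To bound the last term, take independent draws from the two conditional laws. The function $\Phi$ varies by a factor of at most $e^{4\beta D}$. By Corollary 4(ii), the law of each $X_u$, $u\in N\setminus j$, in either draw is at most $e^{8L}$ times its law given $x_S$. Hence
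$$\Big|\log\frac{\mathbb E_b\Phi}{\mathbb E_{b'}\Phi}\Big|\le4e^{4\beta D+16L}\sum_{u\in N}\mathbb E[\Delta_u\mid x_S].$$
This bound does not depend on the symbols. Averaging over $x_S$ shows that the true value of the statistic in step (d) is $s(\psi_{ij})+o(1)$. Choose $\epsilon,\tau_2$ so that the error is at most $\alpha/4$. Since $s(\psi_{ij})$ is either zero or at least $\alpha$, the test is correct. ∎

*Proof of Theorem 1(i).* Choose the constants in the order $K$, $c$, $\eta$, $\tau_1$, $D$, $(\epsilon,\tau_2)$, and finally $k(3K,\epsilon,\beta,\beta_1)$. Stop each greedy run if it exceeds the size bound stated before (3). Every statistic is then a function of a marginal on at most $m$ variables, for a constant $m$.

By Corollary 4(ii) and the chain rule, every entry of such a marginal is at least $(\rho e^{-4Lm})^m$. The statistics are uniformly continuous on tables with entries at least half this large. So the data are accurate once all entries are estimated within a small constant. By Hoeffding's inequality and a union bound over $p^{O(m)}$ entries, this has probability at least $1-\delta/2$ when $n=\xi\log(p/\delta)$. This single event covers all adaptive choices of sets.

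Suppose the edges not inside $T$ are known at the start of a round, and step (a) succeeds. By Lemmas 6, 8 and 9, every node that is not skipped reports exactly its neighbors in $T$. The supposition therefore holds in the next round. By Lemma 5, at least half the nodes of $T$ have load at most $2K$, and none of these is skipped.

Thus there are $O(\log p)$ rounds, and the sizes of $T$ sum to at most $2p$. Step (a) fails in some round with probability at most $\delta/2$. Steps (b)–(d) cost $O(pn)$ per node per round. Together with Lemma 6, this gives the stated cost. ∎

*Proof of Theorem 1(ii).* Choose $G\in\mathcal G$ and $i,j$ for which $\gamma=\mu(\sigma_i\ne\sigma_j)$, at coupling $\beta$, is as small as we wish. Suppose exchanging $i$ and $j$ is an automorphism. Then they have a common neighbor, since otherwise $J_{ij}\le\beta$. Delete its edge to $i$, which multiplies $\gamma$ by at most $e^{2\beta}$. We may therefore assume that the exchange produces a different graph $G'\in\mathcal G$.

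The ferromagnets on $G$ and $G'$ satisfy Assumption 1. They give the same probability to every configuration with $\sigma_i=\sigma_j$. So any estimator errs on one of them with probability at least $\frac12(1-\gamma)^n$. This forces
$$n\ge\frac1{2\gamma}\log\frac1{2\delta}.$$
Take $\gamma<1/(2\xi)$ and let $\delta\to0$. ∎

**Remark.** If $\mathcal G$ is closed under disjoint unions, the converse also holds at $\delta=1/3$. Take $r$ copies of $G$ and exchange $i,j$ in each by a fair coin. If $n\le(\log r)/(4\gamma)$, then with probability tending to one some copy has $\sigma_i=\sigma_j$ in every sample. The coin of that copy cannot be recovered.

## 5 Guarantees for Specific Graph Classes

Theorem 1 turns a learning question about all pairwise models into a calculation for one ferromagnet. On forests $J_{ij}\le\theta$, and on graphs of maximum degree $D$ we have $J_{ij}\le D\theta$. Both classes have $\beta_f=\infty$. The following examples have unbounded degree and a nontrivial threshold. The proofs are in the Appendix.

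**Theorem 10.** *Models on outerplanar graphs satisfying Assumption 1 can be learned from $O(\log(p/\delta))$ samples if and only if $\beta<\frac12\log2$.*

The next result says exactly how much girth replaces a degree bound.

**Theorem 11.** *For $a>0$, the class of graphs with $p$ nodes and girth at least $a\log p$ has $\tanh\beta_f=e^{-2/a}$.*

For the last example, fix $\zeta>3$ and $a>0$, and let $w_v=(p/v)^{1/(\zeta-1)}$ for $v=1,\dots,p$. Join $u$ and $v$ independently with probability $aw_uw_v/p$, and permute the labels at random. This is the Chung–Lu graph with power-law exponent $\zeta$. Put $\kappa=a(\zeta-1)/(\zeta-3)$.

**Theorem 12.** *If $\kappa\tanh\beta<1$, then with probability tending to one the graph satisfies Assumption 2, with constants independent of $p$. If $\kappa\tanh\beta>1$, then recovering the graph of the ferromagnet with probability $2/3$ requires $\exp(\Omega(p^{1/(\zeta-1)}))$ samples.*

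The sample complexity thus jumps from logarithmic to stretched exponential at $\kappa\tanh\beta=1$. This is the critical point of the Ising model on these graphs (see Dommers et al., 2010).

## 6 Discussion

For pairwise models, the freezing of two spins is the only obstruction to learning from logarithmically many samples, except possibly at one value of the strength. In this sense the Ising ferromagnet is the hardest model to learn on every class of graphs.

Three limitations remain. The case $\beta=\beta_f$ is open when $L_{\beta_f}$ is finite. Higher-order interactions are not covered. Finally, our constants are towers of exponentials in $L$, so the result concerns the dependence on $p$ and is not a practical guarantee. The converse gives only $\xi=\Omega(e^{2L_\beta})$, and it would be interesting to know whether a single exponential suffices.

## Appendix

We use the random-cluster model wired on $T$. For $q=1-e^{-2\theta}$, it is the law on sets $\omega$ of open edges given by
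$$\phi_q(\omega)\propto\Big(\frac q{1-q}\Big)^{|\omega|}2^{\#\{\text{open clusters disjoint from }T\}}.$$
The following facts are standard (Grimmett, 2006).

- The law satisfies the FKG inequality and is stochastically increasing in $q$. Conditioning an edge to be closed deletes it.
- Given the other edges, an edge is open with probability $q$ if its ends are connected, counting $T$ as one node. Otherwise it is open with probability $q/(2-q)=\tanh\theta$.
- A sample is obtained by contracting $T$, drawing spins from the ferromagnet, and opening each agreeing edge with probability $q$.
- For $B\subseteq T$, the Edwards–Sokal expansion gives
$$\frac{\mu(\sigma_B\equiv-1,\ \sigma_{T\setminus B}\equiv+1)}{\mu(\sigma_T\equiv+1)}=\phi_q(B\not\leftrightarrow T\setminus B), \tag{4}$$
where $\leftrightarrow$ refers to open paths in the uncontracted graph.

We also use the influence inequality of Graham and Grimmett (2006, 2011). For $q$ in a compact subinterval of $(0,1)$, there is $c_*>0$ such that, on any finite graph and for any nontrivial increasing event $A$,
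$$\frac{d}{dq}\log\frac{\phi_q(A)}{1-\phi_q(A)}\ge c_*\log\frac1{2\max_eI_e}. \tag{5}$$
Here $I_e=\phi_q(A\mid e\text{ open})-\phi_q(A\mid e\text{ closed})$. Below, $q_0<q_1<q'$ correspond to $\beta<\beta_1<\beta'$.

*Proof of Lemma 5.* We may assume $|T|\ge2$. Let $q_2=(q_1+q')/2$, and let $\mathbb E$ denote expectation under $\phi_{q_2}$. For $B\subseteq T$, let $C_B(\omega)$ be the least number of open edges whose removal separates $B$ from $T\setminus B$. We first show that, for constants $c_1,c_2>0$,
$$\phi_{q'}(C_B=0)\le e^{-c_1\mathbb EC_B},\qquad\phi_{q_1}(C_B=0)\ge e^{-c_2\mathbb EC_B}. \tag{6}$$
These are forms of the steepness and sprinkling inequalities of Grimmett and Piza (1997).

Define $c_1$ by $\phi_{q'}\propto e^{c_1|\omega|}\phi_{q_2}$. Both $C_B$ and $|\omega|-C_B$ are increasing. The FKG and Jensen inequalities give
$$\mathbb Ee^{c_1|\omega|}\ge\mathbb Ee^{c_1C_B}\;\mathbb Ee^{c_1(|\omega|-C_B)}\ge e^{c_1\mathbb EC_B}\;\mathbb E\big[e^{c_1|\omega|}\mathbf 1_{C_B=0}\big].$$
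This is the first inequality.

For the second, draw $\omega\sim\phi_{q_2}$ and keep each open edge with probability $q_1/q_2$. Given the other surviving edges, an edge survives with probability at least $q_1$ if they connect its ends, and at least $q_1/(2-q_1)$ in any case. By Holley's criterion, the thinned law dominates $\phi_{q_1}$. A minimum cut of $\omega$ is removed with probability $(1-q_1/q_2)^{C_B}$. Jensen's inequality gives the claim with $e^{-c_2}=1-q_1/q_2$.

Now let $B$ be the set of minus spins in $T$ under the ferromagnet at $\beta'$, independently of $\omega$. It separates each pair of $T$ with probability at least $\gamma=1/(1+e^{2L})$.

Fix $\omega$, and a minimum cut for each value of $B$. Give each open edge a length equal to the probability that it lies in the cut. The total length is $\mathbb E_BC_B(\omega)$. Every open path between two nodes of $T$ has length at least $\gamma$. Regarding edges as intervals, the open balls of radius $\gamma/2$ around the nodes of $T$ are therefore disjoint. At every smaller radius, at least $C_{\{v\}}(\omega)$ edges leave the ball around $v$. Integrating over the radius gives
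$$\mathbb E_BC_B(\omega)\ge\frac\gamma2\sum_{v\in T}C_{\{v\}}(\omega).$$

By (4), each value of $B$ has probability at most $\phi_{q'}(C_B=0)$. Also by (4), $\phi_{q_1}(C_{\{v\}}=0)=e^{-2\Lambda_v(T)}$. Combining these facts with (6), the entropy of $B$ satisfies
$$|T|\log2\ \ge\ H(B)\ \ge\ c_1\,\mathbb E_B\mathbb EC_B\ \ge\ \frac{c_1\gamma}2\sum_{v\in T}\mathbb EC_{\{v\}}\ \ge\ \frac{c_1\gamma}{c_2}\sum_{v\in T}\Lambda_v(T).\qquad∎$$

*Proof of Lemma 6.* The argument follows the principle that a coarse threshold is caused by few coordinates (Friedgut, 1998). Remove the edges inside $T$, and let $A=\{v\leftrightarrow T\setminus v\}$. For a set $F$ of edges, put $f_F(q)=\phi_q(A\mid F\text{ closed})$. This increases with $q$ and decreases with $F$. By (4), $f_\emptyset(q_1)\le1-e^{-2B}$.

Fix a small $\lambda>0$, and divide $[q_0,q_1]$ into $\ell=\lceil4/\lambda\rceil$ equal cells. Call $f_F(q)-f_{F\cup e}(q)$ the *gain* of $e$ at $q$. Suppose gains at the grid points are known within $\lambda/6$. Starting from $F=\emptyset$, add any edge whose estimated gain at some grid point is at least $\lambda/3$. Each addition reduces the sum of $f_F$ over the grid by at least $\lambda/6$. So the process stops with $|F|\le k:=\lceil6(\ell+1)/\lambda\rceil$.

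At the end, all gains at grid points are at most $\lambda/2$. The function $f_F$ increases by more than $\lambda/2$ on at most half the cells. On any other cell, with left endpoint $q^-$,
$$f_F(q)-f_{F\cup e}(q)\le f_F(q^-)+\lambda/2-f_{F\cup e}(q^-)\le\lambda .$$
In the graph without $F$, the gain equals $I_e$ times the probability that $e$ is open. Hence $I_e\le\lambda\coth\beta$ on these cells. Unless $f_F$ vanishes identically, integrating (5) gives
$$f_F(q_0)\le e^{2B}(2\lambda\coth\beta)^{c_*(q_1-q_0)/2}.$$
Choose $\lambda$ so that this is at most $1-e^{-2\epsilon}$. Let $W$ contain one endpoint outside $T$ of each edge of $F$. By (4) and monotonicity, $M_v^\beta(T,W)\le\epsilon$.

For the algorithm, take $B=3K$ and draw $O(\log(p/\delta))$ fresh samples of $\phi_q$ at each grid point. Any $k+1$ edges are all closed with probability at least $(1-q_1)^{k+1}$. Hoeffding's inequality and a union bound over $p^{O(k)}$ choices show that empirical frequencies estimate every required $f_F(q)$, for every $v$, to any desired constant accuracy. A sufficiently small constant error in the sampler does not affect this.

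The estimates include $1-f_\emptyset(q_1)=\exp(-2M_v^{\beta_1}(T,\emptyset))$, which decides whether to skip $v$. Each of the boundedly many scans over the edges costs $O(|E|\log(p/\delta))$. ∎

*Proof of Lemma 7.* Let $\mathbb E_0$ denote averaging under the uniform law. If $d(f,1)\ge\alpha$, rescale $f$ so that $\max f=1$, and hence $\min f\le e^{-4\alpha}$. Then
$$\log\frac{\mathbb E_0f}{(\mathbb E_0\sqrt f)^2}\ge c_0:=\log\Big(1+\frac\rho2(1-e^{-2\alpha})^2\Big). \tag{7}$$
Put $\epsilon_0=c_0/24$. We will reveal side information after which many of the tilted variables are nearly independent and uniform.

Let $T_1=N\cup U$, so that $|T_1|\le2|N|$. By Lemma 5, at least $\rho^2|N|/2$ nodes $j\in N$ have both $d(f_j,1)\ge\alpha$ and $\Lambda_j(T_1)\le4K/\rho^2$. They have bounded degree in $T_1$. So they contain an independent set $N_1$ of size $\Omega(|N|)$.

By Lemma 6, each $j\in N_1$ is $\epsilon_0$-isolated in $T_1$ by a bounded set $W_j$. Let $T_2=T_1\cup\bigcup_jW_j$, so that $|T_2|=O(|N|)$. Apply Lemma 5 to $T_2$ and use (2). This gives a constant $c_3>0$ and a set $N_2$ containing at least half of $N_1$, such that
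$$P(x_j\mid x_{T_2\setminus j})\ge c_3\qquad\text{for all }j\in N_2 .$$

Reveal $X_{T_2\setminus N_2}$. For $j\in N_2$, consider the conditional laws of $X_j$ given the possible values of $X_{N_2\setminus j}$. Since $N_2$ is independent, Corollary 4(i) shows that they lie within distance $\epsilon_0$ of each other. Let $\pi_j$ be one of them. Independently for each $j\in N_2$, erase $X_j$ with probability $c_3/\pi_j(X_j)\in[c_3,1]$, and otherwise reveal it. The erased set $Z$ has expected size at least $c_3|N_2|$.

Let $\bar\nu$ be the law of $X_Z$ under $\nu$, given $Z$ and everything revealed. Conditioning on erasure divides the law by $\prod_{j\in Z}\pi_j(x_j)$. So changing one coordinate changes $\log\bar\nu$ by at most $4\epsilon_0$. Hence $\bar\nu$ is within a factor $e^{4\epsilon_0|Z|}$ of uniform.

Apply the same revealing rule under $\nu'$. The corresponding conditional law is $\bar\nu'\propto\bar\nu F$, where $F=\prod_{j\in Z}f_j$. Jensen's inequality and (7) give
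$$\mathrm{KL}(\bar\nu\|\bar\nu')\ge\log\frac{\mathbb E_{\bar\nu}F}{(\mathbb E_{\bar\nu}\sqrt F)^2}\ge(c_0-12\epsilon_0)|Z|=\frac{c_0}2|Z|.$$
By the chain rule, $\mathrm{KL}(\nu\|\nu')\ge c_0c_3|N_2|/2=\Omega(|N|)$. ∎

*Proof of Theorem 10.* By monotonicity it suffices to consider maximal outerplanar graphs. Such a graph, viewed from an edge of its outer face, is either that edge alone, or that edge in parallel with two smaller such graphs in series. Put $\lambda=e^{2\beta}$ and $y=e^{2J}$. The series and parallel rules give
$$y=\lambda\,\frac{1+y_1y_2}{y_1+y_2},$$
which is nondecreasing in $y_1,y_2\ge1$.

If $\lambda\ge2$, the balanced recursion gives $y_{\rm new}\ge y+1/y$, which diverges. So $L_\beta=\infty$.

If $\lambda<2$, the balanced recursion has the fixed point $y_*=\sqrt{\lambda/(2-\lambda)}\ge\lambda$. By induction, $J\le J_*:=\frac12\log y_*$ for every outer edge. An inner edge splits the graph into two such pieces, so it has $J\le2J_*$.

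Finally, let $i,j$ be non-adjacent. On the outer cycle, $j$ lies between two consecutive neighbors $u,v$ of $i$. Sum out the pieces cut off by $iu$ and $iv$ that do not contain $j$. This leaves $i$ with two edges of coupling at most $J_*$, so $J_{ij}\le2J_*$. Apply Theorem 1. ∎

The last two proofs use the sum $Y_{ij}(t)=\sum_\pi t^{|\pi|}$ over simple paths from $i$ to $j$. Fisher (1967) showed that $\langle\sigma_i\sigma_j\rangle\le Y_{ij}(\tanh\theta)$. This yields the following criterion.

$(*)$ *If $Y_{ij}(t)\le B$ for some $t\in(\tanh\theta,1)$, then $J_{ij}(G,\theta)$ is bounded in terms of $B,t,\theta$.*

Indeed, choose $\ell$ with $B(\tanh\theta/t)^\ell\le1/2$. There are at most $Bt^{-\ell}$ paths of length at most $\ell$. Deleting an edge from each leaves correlation at most $1/2$, and each deletion changes $J_{ij}$ by at most $\theta$.

*Proof of Theorem 11.* Let $r=\lceil(a/2)\log p\rceil-1$. A path of length at most $r$ is determined by its endpoints. So at most $p^{\lceil\ell/r\rceil-1}$ paths of length $\ell$ join two given nodes, and
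$$Y_{ij}(t)\le\frac1{1-t}\sum_{m\ge0}(pt^r)^m .$$
For $t<e^{-2/a}$ this is bounded for all large $p$, so $(*)$ applies.

Conversely, join two nodes by $\lfloor(p-2)/r\rfloor$ internally disjoint paths of length $r+1$, leaving the other nodes isolated. This graph is in the class. It has $J\ge\lfloor(p-2)/r\rfloor\tanh^{r+1}\theta$, which diverges when $\tanh\theta>e^{-2/a}$. ∎

*Proof of Theorem 12.* Suppose $\kappa\tanh\beta<1$, and choose $t\in(\tanh\beta,1)$ with $\kappa t<1$. Put $b=(\zeta-3)/(\zeta-1)$. Every edge probability is at most $ap^{-b}$, and $(a/p)\sum_vw_v^2\le\kappa$. So paths of length $\ell$ contribute at most $ap^{-b}(\kappa t)^{\ell-1}$ to $\mathbb EY_{uv}(t)$. The total over $\ell$ is $z=O(p^{-b})$. With high probability, paths longer than $\log^2p$ contribute at most $1$ to every $Y_{uv}(t)$.

Let $Y$ be the contribution of the shorter paths to $Y_{ij}(t)$, and let $k=\lfloor(b/2)\log_2p\rfloor$. Group the terms of $Y^k$ by the union of the $k$ paths. A union of cycle rank $r$ contains at most $2^r$ paths from $i$ to $j$. It is built from one path by adding $r$ further paths, each joining two existing nodes through new edges and new interior nodes. It has at most $2k\log^2p$ nodes. Hence, for large $p$,
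$$\mathbb EY^k\le z\sum_{r\ge0}\big(z\,2^k(2k\log^2p)^2\big)^r\le1 .$$
Thus $\Pr(Y>2^{5/b})=o(p^{-2})$. A union bound and $(*)$ give Assumption 2.

Now suppose $\kappa\tanh\beta>1$. By (4) with $T=\{1,2\}$, the probability $\mu(\sigma_1\ne\sigma_2)$ is at most the probability that $1\not\leftrightarrow2$ in independent percolation with parameter $\tanh\beta$.

The percolated graph on nodes $3,\dots,p$ has independent edges. Its rescaled edge probabilities converge in $L^1$ to an irreducible kernel of operator norm $\kappa\tanh\beta>1$. Such a graph has a component of size $\Omega(p)$ with probability $1-e^{-\Omega(p)}$ (Bollobás et al., 2010, Theorem 1.4). Each of nodes $1$ and $2$ misses that component with probability $e^{-\Omega(w_2)}$.

By Markov's inequality, with high probability $\mu(\sigma_1\ne\sigma_2)\le e^{-\Omega(w_2)}$. With high probability the two nodes also have different neighborhoods, since each has many neighbors and the expected number of common ones is $o(1)$. Exchanging their labels gives an equally likely graph. The argument for Theorem 1(ii) now gives the lower bound. ∎
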